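\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\na{\overline{a}}
\def\nc{\overline{c}}
\def\nd{\overline{d}}
\def\eps{\varepsilon}

\begin{document}

\title[On the Accuracy of a Proxy of a Binary Confounder]{On How Accurate a Proxy of a Non-Monotone Binary Confounder Can Be and Still Bound the Causal Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a binary treatment and an outcome share a hidden binary cause, of which only a non-differential proxy is recorded. Pe\~na (2021) gave conditions under which the unadjusted risk difference is an upper bound of the true one, although the confounder acts in opposite directions among treated and untreated. We determine the proxies for which, under those conditions, the adjusted risk difference is always an upper bound too. Accuracy turns out to be an obstacle. If such a proxy takes $k \geq 2$ values, each possible at both levels of the confounder, then every rule for predicting the confounder from it has false positive and false negative rates that sum to more than $9^{1-k}$. This constant is optimal for every $k$. We also find the optimal constant when the opposite effect is limited to any given fraction of the dominant one. In contrast, a continuous proxy with additive, symmetric and log-concave error yields the upper bound at any accuracy.
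\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2.4,0) (Y) {$Y$};
\node at (1.2,1.2) (C) {$C$};
\node at (3,1.2) (D) {$D$};
\path[->] (A) edge (Y);
\path[->] (C) edge (A);
\path[->] (C) edge (Y);
\path[->] (C) edge (D);
\end{tikzpicture}
\caption{The treatment $A$ and the hidden confounder $C$ are binary. The proxy $D$ and the outcome $Y$ need not be.}\label{fig:graph}
\end{figure}

\section{Introduction}

Suppose that a binary treatment $A$ and an outcome $Y$ have a binary common cause $C$ that we cannot measure. In its place we record a non-differential proxy $D$, that is, a variable that is independent of $(A,Y)$ given $C$. See Figure \ref{fig:graph}. The true average causal effect is then not identified. We can still compute the crude effect, which ignores $D$, and the partially adjusted effect, which treats $D$ as if it were $C$. Whenever the sign of its bias is known, either of them is a bound of the true effect.

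\citet{Greenland1980} suggests that the partially adjusted effect falls between the crude and the true ones. \citet{OV2012} prove this when $C$ moves the mean of $Y$ in the same direction in both treatment groups, and show that it may fail without this monotonicity. \citet{Pena2020} and \citet{Sjolander2022} show how such assumptions can be checked from data. \citet{OV2013}, \citet{Penaetal2021}, \citet{Gabriel2022} and \citet{ZhangLee2024} treat confounders with more than two values. The work closest to ours is \citet{Pena2021}, which builds on \citet{Pena2020} and lets $C$ act in opposite directions in the two groups. It assumes that the effect among the treated is the larger one, together with two inequalities on the treatment probabilities. The crude effect then bounds the true one whenever the prevalence of the confounder is at most one half. For the partially adjusted effect, the bound is proved only for certain binary proxies and for a prevalence of exactly one half. That paper remarks that this bound does not extend to lower prevalences, but does not say for which proxies it fails.

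In this paper, we find exactly how far the bound extends. It holds for all prevalences up to one half if the proxy is binary with sensitivity and specificity both $80\%$, but not if both are $90\%$. Our main result shows that this is an instance of a general limit. Among the proxies that guarantee the bound and have $k$ values, none of which rules out a level of $C$, the sum of the two error rates has infimum $9^{1-k}$. Additive noise with a symmetric log-concave density is subject to no such limit. Section \ref{sec:true} characterizes the proxies that guarantee the bound. Section \ref{sec:error} presents the main result. Section \ref{sec:continuous} treats continuous proxies, Section \ref{sec:observed} compares the partially adjusted and crude effects, and Section \ref{sec:discussion} discusses the scope of the results. All the proofs are collected in the supplementary material.

\section{Bounding the True Risk Difference}\label{sec:true}

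Throughout, the joint distribution factorizes according to Figure \ref{fig:graph}, i.e., as $p(C)p(D|C)p(A|C)p(Y|A,C)$, and $Y$ has a finite mean. The values of $A$ are $a$ and $\na$, and those of $C$ are $c$ and $\nc$. We assume that $p(c)$, $p(a|c)$ and $p(a|\nc)$ lie strictly between 0 and 1. The true, crude and observed (i.e., partially adjusted) risk differences are
\begin{align*}
RD_{true} &= E\big[\, E[Y|a,C]-E[Y|\na,C] \,\big],\\
RD_{crude} &= E[Y|a]-E[Y|\na],\\
RD_{obs} &= E\big[\, E[Y|a,D]-E[Y|\na,D] \,\big].
\end{align*}
We call $p(D|C)$ the \emph{proxy}, and the other three factors the \emph{population}. Let
\[
\alpha = E[Y|a,c]-E[Y|a,\nc] \quad\text{and}\quad \beta = E[Y|\na,\nc]-E[Y|\na,c].
\]
Thus, $C$ raises the mean outcome by $\alpha$ among the treated and lowers it by $\beta$ among the untreated. Given $\kappa \in (0,1]$, we consider the populations such that
\begin{equation}\label{eq:treatment}
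p(c) \leq 0.5 \quad\text{and}\quad p(\na|\nc) \geq p(a|c) \geq 0.5
\end{equation}
and
\begin{equation}\label{eq:outcome}
\kappa\alpha \geq \beta \geq 0.
\end{equation}
The parameter $\kappa$ limits the departure from monotonicity. The case $\kappa=1$ is the setting of the following result, which is our starting point.

\begin{theorem}[Pe\~na, 2021, Theorems 9 and 11]\label{the:pena}
Let Equations \ref{eq:treatment} and \ref{eq:outcome} hold with $\kappa=1$. Then, $RD_{crude} \geq RD_{true}$. If in addition $p(c)=0.5$ and $D$ is binary with $p(\nd|\nc) \geq p(d|c) \geq 0.5$, then $RD_{obs} \geq RD_{true}$.
\end{theorem}

We say that a proxy is \emph{$\kappa$-safe} if $RD_{obs} \geq RD_{true}$ in every population that satisfies Equations \ref{eq:treatment} and \ref{eq:outcome}. We say that it is \emph{safe} if it is 1-safe. So, the safe proxies are those for which the first result in Theorem \ref{the:pena} carries over to $RD_{obs}$. The mirrored statements in \citet[Theorems 9--12]{Pena2021} reduce to this setting by changing the sign of $Y$ and relabeling the values of $C$ and $D$, so we do not treat them separately.

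Let $f$ and $g$ be the densities, or mass functions, of $D$ given $c$ and given $\nc$, respectively. For $w>0$, let
\[
K(w) = \sqrt{w} \int \frac{fg}{f+wg}.
\]
The integral is over the values of $D$ where $f+g>0$, and it is a sum if $D$ is discrete. Call a pair $(v,w)$ \emph{admissible} if $0<v \leq w$ and $vw \geq 1$.

\begin{restatable}{theorem}{thmcriterion}\label{the:criterion}
A proxy is $\kappa$-safe if and only if $K(v) \geq \kappa K(w)$ for every admissible pair $(v,w)$. If it is not $\kappa$-safe, then there is a counterexample with binary $Y$ and $p(a|c)=p(\na|\nc)$.
\end{restatable}

We say that a proxy with finitely many values is \emph{positive} if each value has positive probability both given $c$ and given $\nc$. For a binary proxy with values $d$ and $\nd$, let
\[
J = p(d|c)+p(\nd|\nc)-1 \quad\text{and}\quad \Delta = p(\nd|\nc)-p(d|c)
\]
be the Youden index and the excess of specificity over sensitivity. If $J=0$ then $RD_{obs}=RD_{crude}$. Otherwise, we can label the values so that $J>0$, and the criterion above can be solved in closed form.

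\begin{restatable}{theorem}{thmbinary}\label{the:binary}
A positive binary proxy with $J>0$ is safe if and only if
\[
\Delta \geq 0 \quad\text{and}\quad 2J^2+\Delta^2 \leq 1+3\,(J^2\Delta)^{2/3}.
\]
If only populations with $p(c)=0.5$ are considered, then $\Delta \geq 0$ alone is necessary and sufficient.
\end{restatable}

The last sentence shows that the assumption $p(\nd|\nc) \geq p(d|c)$ in Theorem \ref{the:pena} is necessary. Its short proof also replaces the step that \citet{Pena2021} verifies by computer algebra. The second inequality is the price of allowing $p(c)<0.5$. It limits the accuracy of the proxy from above.

\begin{restatable}{corollary}{corthresholds}\label{cor:thresholds}
Consider a positive binary proxy with $J>0$ and $\Delta \geq 0$. It is safe if $p(d|c) \leq (2+\sqrt{2})/4 \approx 0.854$, and it is not safe if $p(d|c) \geq 8/9$. When $\Delta=0$, it is safe if and only if $p(d|c) \leq (2+\sqrt{2})/4$.
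\end{restatable}

The failure does not require an extreme population. The next result shows that it occurs at every prevalence below one half, once the proxy is accurate enough.

\begin{restatable}{corollary}{corfixed}\label{cor:fixed}
Let $p(c)<0.5$, $p(a|c)=p(\na|\nc)>0.5$ and $\alpha=\beta>0$. Let $D$ be binary with $0.5<p(d|c)=p(\nd|\nc)<1$. Then, $RD_{obs}<RD_{true}$ if and only if
\[
\frac{J^2}{p(d|c)p(\nd|c)} > \frac{p(a)p(\na)}{p(c)p(\nc)p(a|c)p(\na|c)}.
\]
\end{restatable}

\subsection{Example}

Let $C$ be a trait with prevalence $p(c)=0.1$, and let $p(a|c)=p(\na|\nc)=0.9$. Let $Y$ be binary with $E[Y|a,c]=0.95$, $E[Y|a,\nc]=0.45$, $E[Y|\na,c]=0.05$ and $E[Y|\na,\nc]=0.55$. Then, $RD_{true}=0$ and $RD_{crude} \approx 0.156$. Let $D$ be a test for the trait whose sensitivity and specificity both equal $s$. Equation \ref{eq:reduced} in the supplementary material gives $RD_{obs}=0.4\,(K(1)-K(81))$. To three decimals, this is as follows.
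\[
\begin{array}{c|cccccc}
s & 0.5 & 0.8 & 0.9 & 0.95 & 0.99 & 1\\ \hline
RD_{obs} & 0.156 & 0.085 & 0.032 & 0.002 & -0.012 & 0
\end{array}
\]
As the test improves, $RD_{obs}$ passes $RD_{true}$ and then returns to it from below. An analyst who has the $99\%$ test and reads $RD_{obs}$ as an upper bound will wrongly conclude that the treatment lowers the average risk.

\section{Bounding the Error of the Proxy}\label{sec:error}

We now ask whether a proxy with more values can be both accurate and safe, and whether it helps to assume that $\kappa$ is small. We measure accuracy by the \emph{error}
\[
\eps = \int \min(f,g).
\]
This is the smallest sum of the false positive and false negative rates among all rules that predict $C$ from $D$. For a binary proxy, $\eps=1-|J|$. Let
\[
b_\kappa = \inf_{x>1} \frac{x^3-\kappa^2}{\kappa\, x(x-1)}.
\]
Since $(x^3-1)/(x(x-1))=x+1+1/x$, we have that $b_1=3$ and $b_\kappa \geq 3/\kappa$. Taking $x=2$ gives $b_\kappa \leq 4/\kappa$. Our main result is the following lower bound with a matching construction.

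\begin{restatable}{theorem}{thmmain}\label{the:main}
Let $k \geq 2$ and $\kappa \in (0,1]$. Every positive $\kappa$-safe proxy with at most $k$ values has error
\[
\eps > b_\kappa^{-2(k-1)}.
\]
Conversely, there are positive $\kappa$-safe proxies with $k$ values whose error is arbitrarily close to this bound. In particular, the errors of the positive safe proxies with $k$ values have infimum $9^{1-k}$.
\end{restatable}

\begin{restatable}{corollary}{corlevels}\label{cor:levels}
Let $0<\eps_0<1$ and $k \geq 2$. A positive safe proxy with $k$ values and error at most $\eps_0$ exists if and only if $k>1+\log_9(1/\eps_0)$. Moreover, a positive proxy with $k$ values and error at most $\eps_0$ is not $\kappa$-safe for any $\kappa$ such that $4\,\eps_0^{1/(2k-2)} \leq \kappa \leq 1$.
\end{restatable}

For instance, suppose that the test in our example reports one of three grades, none of them conclusive, and that some rule based on the grade has sensitivity and specificity $99.5\%$. Then, $\eps \leq 0.01<1/81$. Hence, however the grades are defined, $RD_{obs}<RD_{true}$ in some population that satisfies Equations \ref{eq:treatment} and \ref{eq:outcome} with $\kappa=1$. With four grades, on the other hand, safe tests with error below $0.01$ exist.

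Note also what the corollary says about monotonicity. If Equation \ref{eq:treatment} holds and $\alpha \geq \beta=0$, then every proxy gives $RD_{obs} \geq RD_{true}$, by Equation \ref{eq:bias} below. However, for any fixed $\kappa>0$ and $k$, all the sufficiently accurate positive proxies with $k$ values lose this guarantee. So, no fixed departure from monotonicity is small enough for all proxies.

\section{Continuous Proxies}\label{sec:continuous}

The bound in Theorem \ref{the:main} vanishes as $k$ grows. The next theorem shows that the most common models of continuous measurement error have no limit on accuracy at all.

\begin{restatable}{theorem}{thmlogconcave}\label{the:logconcave}
Let $D=\mu_C+N$, where $\mu_c,\mu_{\nc} \in \mathbb{R}^n$ and the noise $N$ is independent of $(A,C,Y)$. If $N$ has a log-concave density that is symmetric about the origin, then the proxy is safe.
\end{restatable}

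This covers Gaussian, Laplace and logistic noise of any scale, as well as any number of independent replicates with such noise. It also shows that the guarantee can be lost by categorizing a measurement. Let $N$ be standard Gaussian and $\mu_c-\mu_{\nc}=3$. The measurement itself is safe. Cutting it at the midpoint of the two means gives a binary proxy with sensitivity and specificity near $0.933$, which is not safe by Corollary \ref{cor:thresholds}.

\section{Bounding the Observed Risk Difference}\label{sec:observed}

Safety does not by itself say whether adjusting is better than not adjusting. \citet[Corollary 4]{Pena2021} obtains the full order $RD_{crude} \geq RD_{obs} \geq RD_{true}$ when $\alpha \geq \beta \geq 0$, $p(a|c)=p(\na|\nc) \geq 0.5$, $p(d|c)=p(\nd|\nc) \geq 0.5$ and $p(c)=0.5$. We can now tell when the last equality may be relaxed.

\begin{restatable}{theorem}{thmorder}\label{the:order}
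Consider the populations with $p(c) \leq 0.5$, $p(a|c)=p(\na|\nc) \geq 0.5$ and $\alpha \geq \beta \geq 0$. For a proxy as in Theorem \ref{the:logconcave}, $RD_{crude} \geq RD_{obs} \geq RD_{true}$ in all of them. For a binary proxy with $0.5 \leq p(d|c)=p(\nd|\nc)<1$, this order holds in all of them if and only if $p(d|c) \leq (2+\sqrt{2})/4$.
\end{restatable}

\section{Discussion}\label{sec:discussion}

It is natural to expect that a guarantee that holds for a poor proxy also holds for a better one. For the sign of the bias under Equations \ref{eq:treatment} and \ref{eq:outcome}, this is false. The assumption of \citet{Pena2021} that the prevalence is one half can be relaxed for moderately accurate binary proxies that are at least as specific as sensitive, and for additive symmetric log-concave noise of any size. It cannot be relaxed to $p(c) \leq 0.5$ for any positive proxy with $k \geq 2$ values and error at most $9^{1-k}$.

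Three remarks delimit these results. First, they concern the sign of the bias and not its size. In a fixed population, the bias tends to zero with the error of the proxy, so they give no reason to prefer a worse proxy for point estimation. Second, positivity cannot be dropped from Theorem \ref{the:main}, since the perfect proxy $D=C$ is safe. Third, the counterexample that the theorem provides depends on the proxy, and it may have a very small prevalence. We have not determined the optimal error when the prevalence and the treatment probabilities are known to be bounded away from 0 and 1. Nor have we treated confounders with more than two values.

\section*{Supplementary Material: Proofs}

\thmcriterion*

\begin{proof}[Proof of Theorem \ref{the:criterion}]
We first write the usual bias formula for a binary confounder \citep[see, e.g.,][]{VA2011} in a form that separates the proxy from the population. Let
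\[
H(x,y)=\int \frac{fg}{xf+yg} = \frac{K(y/x)}{\sqrt{xy}}
\]
for $x,y>0$, and let $\lambda=p(c)p(\nc)\big(p(a|c)-p(a|\nc)\big)$. At any value $d$ of $D$, we have that $p(d)=p(c)f+p(\nc)g$ and $p(c|a,d)=p(a,c)f/(p(a,c)f+p(a,\nc)g)$. Therefore,
\[
p(c|a,d)p(d)-p(c)f = \frac{\lambda fg}{p(a,c)f+p(a,\nc)g}.
\]
Integrating gives $E[p(c|a,D)]-p(c)=\lambda H(p(a,c),p(a,\nc))$. The same holds with $\na$ and $-\lambda$ in place of $a$ and $\lambda$. Since $Y$ is independent of $D$ given $(A,C)$,
\[
E[Y|a,d]=E[Y|a,\nc]+\alpha\, p(c|a,d), \qquad E[Y|\na,d]=E[Y|\na,\nc]-\beta\, p(c|\na,d).
\]
Consequently,
\begin{equation}\label{eq:bias}
RD_{obs}-RD_{true} = \lambda \Big( \alpha H\big(p(a,c),p(a,\nc)\big) - \beta H\big(p(\na,c),p(\na,\nc)\big) \Big).
\end{equation}

Now assume Equations \ref{eq:treatment} and \ref{eq:outcome}, so that $\lambda,\alpha,\beta \geq 0$. Let $q=p(a|c)$ and
\[
v=\frac{p(\nc)(1-q)}{p(c)\,q}, \qquad w=\frac{p(\nc)\,q}{p(c)(1-q)}, \qquad \lambda'=\frac{\lambda}{\sqrt{p(c)p(\nc)q(1-q)}}.
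\]
By Equation \ref{eq:treatment}, $p(a,\nc) \leq p(\nc)(1-q)$ and $p(\na,\nc) \geq p(\nc)q$. As $H$ is non-increasing in its second argument, Equation \ref{eq:bias} implies that
\begin{equation}\label{eq:reduced}
RD_{obs}-RD_{true} \geq \lambda' \big( \alpha K(v)-\beta K(w) \big),
\end{equation}
with equality if $p(a|c)=p(\na|\nc)$. Moreover, $vw=(p(\nc)/p(c))^2$ and $w/v=(q/(1-q))^2$. So, as $p(c)$ ranges over $(0,0.5]$ and $q$ over $[0.5,1)$, the pair $(v,w)$ ranges over exactly the admissible pairs. The case $p(c)=0.5$ corresponds to $vw=1$.

If $K(v) \geq \kappa K(w)$, then $\alpha K(v) \geq \kappa\alpha K(w) \geq \beta K(w)$, which proves sufficiency. Conversely, let $K(v)<\kappa K(w)$ for an admissible pair. Then, $v<w$. Take the corresponding $p(c)$ and $q>0.5$, let $p(\na|\nc)=q$, and take a binary $Y$ with $\alpha=1/2$ and $\beta=\kappa/2$. Then, $\lambda'>0$ and Equation \ref{eq:reduced} holds with equality, so $RD_{obs}<RD_{true}$.
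\end{proof}

We will use the following consequence. Consider the condition
\begin{equation}\label{eq:reflect}
K(1/w) \geq K(w) \quad\text{for all } w \geq 1.
\end{equation}
By the proof above, it is necessary and sufficient for the bound when $\kappa=1$ and $p(c)=0.5$. When it holds, the criterion in Theorem \ref{the:criterion} only needs to be checked for $1 \leq v \leq w$. Indeed, an admissible pair with $v<1$ has $1<1/v \leq w$ and $K(v) \geq K(1/v)$. In particular, \emph{a proxy is safe if and only if Equation \ref{eq:reflect} holds and $K$ is non-increasing on $[1,\infty)$.}

\thmbinary*

\begin{proof}[Proof of Theorem \ref{the:binary}]
Let $s=p(d|c)$, $t=p(d|\nc)$, $S=s(1-s)$ and $T=t(1-t)$. Then, $J=s-t$, $\Delta=1-s-t$ and
\begin{equation}\label{eq:ST}
S-T=J\Delta, \qquad 2(S+T)=1-J^2-\Delta^2.
\end{equation}
Adding the two terms in the definition of $K$ gives
\[
\frac{K(w)}{\sqrt{w}} = \frac{S+wT}{(s+wt)(1-s+w(1-t))} = \frac{S+wT}{(1+w)(S+wT)+wJ^2},
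\]
and thus
\begin{equation}\label{eq:Kbinary}
\frac{1}{K(w)} = \sqrt{w}+\frac{1}{\sqrt{w}}+\frac{J^2\sqrt{w}}{S+wT}.
\end{equation}
Replacing $w$ with $1/w$ only changes the last denominator into $wS+T$. So, Equation \ref{eq:reflect} holds if and only if $(w-1)(S-T) \geq 0$ for all $w \geq 1$, i.e., if and only if $\Delta \geq 0$. This proves the result for $p(c)=0.5$.

Now let $\Delta \geq 0$, so that $S/T \geq 1$. It remains to decide when $K$ is non-increasing on $[1,\infty)$. By Equation \ref{eq:Kbinary},
\[
2\sqrt{w}\,\Big(\frac{1}{K}\Big)'(w) = 1-\frac{1}{w}+J^2\,\frac{S-wT}{(S+wT)^2}.
\]
This is non-negative for $1 \leq w \leq S/T$. For larger $w$, let $\xi=S/(wT)$. Non-negativity then amounts to
\begin{equation}\label{eq:xi}
(S-T\xi)(1+\xi)^2 \geq J^2\xi(1-\xi) \quad\text{for all } \xi \in (0,1).
\end{equation}
Substituting $\xi=(1-x)/(1+x)$ and multiplying by $(1+x)^3/2$ turns this into $2(S-T)+2(S+T)x \geq J^2x(1-x^2)$. By Equation \ref{eq:ST}, this is
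\begin{equation}\label{eq:x}
\frac{2J\Delta}{x}+J^2x^2 \geq 2J^2+\Delta^2-1 \quad\text{for all } x \in (0,1).
\end{equation}
By the inequality of arithmetic and geometric means, the left-hand side is at least $3(J^2\Delta)^{2/3}$. If $\Delta<J$, then it approaches this value as $x \to (\Delta/J)^{1/3} \in [0,1)$, and so Equation \ref{eq:x} is equivalent to the second inequality in the theorem. If $\Delta \geq J$, then $2J^2+\Delta^2 \leq (J+\Delta)^2=(1-2t)^2<1$, and so both of them hold.
\end{proof}

\corthresholds*

\begin{proof}[Proof of Corollary \ref{cor:thresholds}]
We keep the notation above, and note that $J-\Delta=2s-1$. If $s \leq 0.5$, then $\Delta \geq J$ and the proxy is safe, as just shown. Let $0.5<s \leq (2+\sqrt{2})/4$. The inequality of arithmetic and geometric means gives $\Delta^2+3(J^2\Delta)^{2/3} \geq 4J\Delta$. Hence,
\[
2J^2+\Delta^2-3(J^2\Delta)^{2/3} \leq 2(J-\Delta)^2 \leq 1
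\]
and the proxy is safe. Next, a safe proxy satisfies Equation \ref{eq:xi} at $\xi=1/3$. This reads $8S-8T/3 \geq J^2$, that is,
\[
s(8-9s) \geq t\,(8/3-2s-5t/3).
\]
The right-hand side is positive because $t>0$ and $s+t \leq 1$. Thus, $s<8/9$. Finally, when $\Delta=0$, the condition in Theorem \ref{the:binary} is $2(2s-1)^2 \leq 1$.
\end{proof}

\corfixed*

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Let $v$, $w$ and $q$ be as in the proof of Theorem \ref{the:criterion}, and let $\tau_x=\sqrt{x}+1/\sqrt{x}$. Here $1/w<v<w$, so $\tau_v<\tau_w$. Equation \ref{eq:reduced} holds with equality, and thus $RD_{obs}<RD_{true}$ if and only if $K(v)<K(w)$. Since $S=T$, Equation \ref{eq:Kbinary} gives
\[
\frac{1}{K(v)}-\frac{1}{K(w)} = (\tau_w-\tau_v)\Big(\frac{J^2}{S\tau_v\tau_w}-1\Big).
\]
The result follows because $\tau_v\tau_w=p(a)p(\na)/(p(c)p(\nc)q(1-q))$.
\end{proof}

To prove Theorem \ref{the:main}, we write $K$ as a product with one factor per value of the proxy, and show that safety restricts each factor separately. The next lemma solves the problem for one factor. For $b>1$, let
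\[
G_b(w)=\frac{w+1/b}{\sqrt{w}\,(w+b)} \quad\text{and}\quad M(b)=\sup_{w \geq 1} \frac{G_b(w)}{G_b(1/w)}.
\]
Let also
\begin{equation}\label{eq:theta}
\theta_b(u) = \frac{\mathrm{d}}{\mathrm{d}u} \ln \frac{e^u+1/b}{e^u+b} = \frac{b-1/b}{b+1/b+2\cosh u}.
\end{equation}
The function $\theta_b$ is positive, even and decreasing in $|u|$. Its maximum is $(b-1)/(b+1)$, its integral over $\mathbb{R}$ is $2\ln b$, and $\theta_b(u) \leq be^{-|u|}$.

\begin{lemma}\label{lem:factor}
Let $b>1$ and $\kappa \in (0,1]$.
\begin{itemize}
\item[(i)] $\int_I (\theta_b-1/2) \leq \ln M(b)$ for every bounded interval $I$.
\item[(ii)] $M(b) \leq 1/\kappa$ if and only if $b \leq b_\kappa$.
\item[(iii)] If $\kappa<1$ and $b<b_\kappa$, then $M(b)<1/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative of $\ln G_b(e^u)$ is $\theta_b(u)-1/2$. So, $\ln M(b)$ is the supremum of $\int_I(\theta_b-1/2)$ over the bounded intervals that are symmetric about 0. Among all intervals, the integral is largest on $\{u : \theta_b(u)>1/2\}$, which is a bounded symmetric interval or is empty. This proves (i), and it shows that the supremum defining $M(b)$ is attained.

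Next, $G_b(w)/G_b(1/w)=(1+bw)^2/(w(w+b)^2)$. With $x=\sqrt{\kappa w}$, this ratio is at most $1/\kappa$ if and only if
\[
\kappa\, b\, x(x-1) \leq x^3-\kappa^2,
\]
and likewise with strict inequalities. The range $w \geq 1$ corresponds to $x \geq \sqrt{\kappa}$. For $\sqrt{\kappa} \leq x \leq 1$, the left-hand side is at most 0 and the right-hand side is at least $\kappa^{3/2}-\kappa^2$. So, the inequality holds there, and strictly if $\kappa<1$. It holds for all $x>1$ if and only if $b \leq b_\kappa$, and strictly if $b<b_\kappa$. This proves (ii) and, since the supremum is attained, (iii).
\end{proof}

\thmmain*

\begin{proof}[Proof of Theorem \ref{the:main}]
\emph{Lower bound.} Let $f_i$ and $g_i$ be the probabilities of the $i$-th value of $D$ given $c$ and given $\nc$, and let $r_i=f_i/g_i$. Merging values with equal $r_i$ changes neither $K$ nor $\eps$. So, we may assume that $0<r_1<\dots<r_m$ with $m \leq k$. If $m=1$, then $\eps=1$ and we are done. Otherwise, $r_1<1$.

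The rational function $K(w)/\sqrt{w}=\sum_i f_i/(w+r_i)$, extended to negative $w$, runs from $+\infty$ to $-\infty$ between any two consecutive poles. Thus, it has zeros $-z_2,\dots,-z_m$ with $r_{i-1}<z_i<r_i$. This interlacing is classical, for instance in network synthesis \citep{Foster1924}. Since $\sum_i f_i=1$, the numerator of the function is monic of degree $m-1$. Therefore,
\begin{equation}\label{eq:product}
\frac{K(w)}{\sqrt{w}} = \sum_{i=1}^m \frac{f_i}{w+r_i} = \frac{1}{w+r_1}\prod_{i=2}^m \frac{w+z_i}{w+r_i}.
\end{equation}
We evaluate this at $w=1-r_1$. As $1-r_1+r_i \geq \max(1,r_i)$, we obtain
\begin{equation}\label{eq:epsproduct}
\eps = \sum_{i=1}^m \frac{f_i}{\max(1,r_i)} \geq \sum_{i=1}^m \frac{f_i}{1-r_1+r_i} = \prod_{i=2}^m \frac{1-r_1+z_i}{1-r_1+r_i}.
\end{equation}
It suffices to show that each factor on the right exceeds $b_\kappa^{-2}$.

Say that a positive function $F$ has property $(*)$ if $F(v) \geq \kappa F(w)$ for all admissible pairs. Dividing by a positive non-decreasing function preserves $(*)$. By Theorem \ref{the:criterion}, $K$ has property $(*)$. Fix $i \geq 2$, and write $z=z_i$ and $r=r_i$. The functions $w/(w+r_1)$ and $(w+z_j)/(w+r_j)$ are increasing. Dividing $K$ by the first one and by the others for $j \neq i$ shows that
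\[
F(w)=\frac{w+z}{\sqrt{w}\,(w+r)}
\]
has property $(*)$. We distinguish two cases.

Suppose that $zr \geq 1$. Let $\nu=\sqrt{zr}$ and $b=\sqrt{r/z}>1$, so that $F(\nu w)=G_b(w)/\sqrt{\nu}$. The pair $(\nu/w,\nu w)$ is admissible for every $w \geq 1$. Hence, $M(b) \leq 1/\kappa$, and Lemma \ref{lem:factor}(ii) gives $b \leq b_\kappa$. Since $1-r_1>0$ and $z<r$,
\[
\frac{1-r_1+z}{1-r_1+r} > \frac{z}{r} \geq b_\kappa^{-2}.
\]

Suppose instead that $zr<1$. We claim that $r \leq b_\kappa$, which is clear if $r \leq 1$. If $r>1$, then $F(w)=G_r(w)\,(w+z)/(w+1/r)$, and the last quotient is increasing because $z<1/r$. Thus, $G_r$ has property $(*)$. The admissible pairs $(1/w,w)$ give $M(r) \leq 1/\kappa$, and the claim follows from Lemma \ref{lem:factor}(ii). Since $z>r_1$ and $b_\kappa \geq 3$,
\[
\frac{1-r_1+z}{1-r_1+r} > \frac{1}{1+b_\kappa} > b_\kappa^{-2}.
\]
Together with Equation \ref{eq:epsproduct}, this proves the lower bound.

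\emph{Construction.} Fix $b$ with $1<b<b_\kappa$, and let $L>\ln b$. Let $u_i=4(i-1)L$ for $i=1,\dots,k$, and let
\[
r_1=b^{-2(k-1)}, \qquad z_i=e^{u_i}/b, \qquad r_i=b\,e^{u_i} \qquad (i=2,\dots,k).
\]
Then, $r_1<1<z_2<r_2<\dots<z_k<r_k$. Define $f_1,\dots,f_k$ by the partial fraction expansion in Equation \ref{eq:product} with $m=k$. That is,
\[
f_i=\frac{\prod_{j \geq 2}(z_j-r_i)}{\prod_{j \neq i}(r_j-r_i)}.
\]
Let $g_i=f_i/r_i$. The numerator and the denominator of $f_i$ each have $i-1$ negative factors, so $f_i,g_i>0$. Multiplying the expansion by $w$ and letting $w \to \infty$ gives $\sum_i f_i=1$. Setting $w=0$ in it gives $\sum_i g_i=r_1^{-1}\prod_{i \geq 2} z_i/r_i=1$. So, we have defined a positive proxy with $k$ values, whose function $K$ is given by Equation \ref{eq:product}. Its error satisfies
\[
\eps \leq f_1+\sum_{i \geq 2} g_i \leq r_1+\frac{1}{r_2} \leq b^{-2(k-1)}+e^{-4L}.
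\]
As $b$ can be taken arbitrarily close to $b_\kappa$, it only remains to show that the proxy is $\kappa$-safe for all large $L$.

We first verify Equation \ref{eq:reflect}. Fix $w>1$, and let $\phi(u)=\ln\big((1+we^u)/(w+e^u)\big)$. Then, $\phi$ is odd, and $\phi'=\theta_w$ by Equation \ref{eq:theta}. Equation \ref{eq:product} gives
\begin{align*}
\ln\frac{K(w)}{K(1/w)} &= \phi(\ln r_1)+\sum_{i=2}^k \big(\phi(\ln r_i)-\phi(\ln z_i)\big)\\
&= \sum_{i=2}^k \int_{\ln z_i}^{\ln r_i}\theta_w \;-\; \int_0^{\ln(1/r_1)}\theta_w.
\end{align*}
The intervals $[\ln z_i,\ln r_i]$ are disjoint, lie in $[0,\infty)$ and have total length $\ln(1/r_1)$. Since $\theta_w$ is decreasing on $[0,\infty)$, the expression is at most 0, as required.

Hence, we only have to show that $K(v) \geq \kappa K(w)$ for $1 \leq v \leq w$. By Equation \ref{eq:product},
\begin{equation}\label{eq:slope}
\frac{\mathrm{d}}{\mathrm{d}u}\ln K(e^u) = -\frac12+\sum_{i=1}^k h_i(u),
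\end{equation}
where $h_1(u)=r_1/(r_1+e^u)$ and $h_i(u)=\theta_b(u-u_i)$ for $i \geq 2$. Let $I_i=[u_i-L,u_i+L]$. Consecutive intervals $I_i$ are at distance $2L$. For all $i$ and $u \geq 0$, we have that $h_i(u) \leq be^{-|u-u_i|}$. So, both the supremum and the integral of $h_i$ on $[0,\infty) \setminus I_i$ are at most $\eta=2be^{-L}$.

If $\kappa=1$, then $b<3$. Thus, on $[0,\infty)$, every $h_i$ is at most
\[
\gamma=\max\Big(\frac{b-1}{b+1},\frac{r_1}{1+r_1}\Big)<\frac12,
\]
and $\gamma$ does not depend on $L$. Each $u \geq 0$ lies in at most one $I_i$. So, Equation \ref{eq:slope} is at most $-1/2+\gamma+k\eta$, which is negative for large $L$. Then, $K$ is decreasing on $[1,\infty)$.

If $\kappa<1$, we integrate Equation \ref{eq:slope} over $I=[\ln v,\ln w] \subset [0,\infty)$. If $I$ has length at least $2L$, then
\[
\ln\frac{K(w)}{K(v)} \leq -L+\ln(1+r_1)+2(k-1)\ln b,
\]
which is negative for large $L$. Otherwise, $I$ is disjoint from all the intervals $I_j$ except possibly one, say $I_i$. Then,
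\[
\ln\frac{K(w)}{K(v)} \leq \int_I \Big(h_i-\frac12\Big)+k\eta \leq \ln M(b)+k\eta.
\]
The last step follows from Lemma \ref{lem:factor}(i) if $i \geq 2$, and from $h_1<1/2$ and $M(b) \geq 1$ if $i=1$. By Lemma \ref{lem:factor}(iii), this bound is below $\ln(1/\kappa)$ for large $L$. Neither requirement on $L$ depends on $v$ or $w$, which completes the proof.
\end{proof}

\corlevels*

\begin{proof}[Proof of Corollary \ref{cor:levels}]
By Theorem \ref{the:main}, the proxy in the first statement exists if and only if $\eps_0>9^{1-k}$. For the second statement, a positive $\kappa$-safe proxy with $k$ values has $\eps>b_\kappa^{-2(k-1)} \geq (\kappa/4)^{2k-2} \geq \eps_0$.
\end{proof}

\thmlogconcave*

\begin{proof}[Proof of Theorem \ref{the:logconcave}]
We use the following theorem of \citet{Prekopa1973}: If $\Psi(x,u)$ is log-concave on $\mathbb{R}^n \times \mathbb{R}$, then $\int \Psi(x,u)\,\mathrm{d}x$ is log-concave in $u$.

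The densities $f$ and $g$ are translates of the density of $N$. So, they are log-concave and the set $\Omega=\{x : f(x)g(x)>0\}$ is convex. We can write $K(e^u)=\int \Psi(x,u)\,\mathrm{d}x$, where
\[
\Psi(x,u)=\Big( e^{u/2-\ln f(x)}+e^{-u/2-\ln g(x)} \Big)^{-1}
\]
for $x \in \Omega$, and $\Psi(x,u)=0$ otherwise. Both exponents are convex in $(x,u)$ on $\Omega \times \mathbb{R}$, and the function $\ln(e^{y_1}+e^{y_2})$ is convex and increasing in each argument. Thus, $\Psi$ is log-concave, and hence so is $K(e^u)$ as a function of $u$.

By the symmetry of the noise, the reflection $x \mapsto \mu_c+\mu_{\nc}-x$ exchanges $f$ and $g$. Therefore, $K(e^u)$ is even in $u$, and Equation \ref{eq:reflect} holds with equality. An even log-concave function is non-increasing on $[0,\infty)$. So, $K$ is non-increasing on $[1,\infty)$ and the proxy is safe.
\end{proof}

\thmorder*

\begin{proof}[Proof of Theorem \ref{the:order}]
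We begin with the inequality $RD_{obs} \geq RD_{true}$. By Theorem \ref{the:criterion}, it holds in all the populations considered if and only if the proxy is safe. This is settled by Theorem \ref{the:logconcave} and Corollary \ref{cor:thresholds}, except when $p(d|c)=0.5$. In that case, $RD_{obs}=RD_{crude}$ and Theorem \ref{the:pena} applies.

It remains to show that $RD_{crude} \geq RD_{obs}$ for both kinds of proxy. Both satisfy $K(w)=K(1/w)$, by the previous proof and by Equation \ref{eq:Kbinary}. Let again $\tau_w=\sqrt{w}+1/\sqrt{w}$. The crude risk difference is the observed one for a proxy with $f=g$, whose function $K$ is $1/\tau_w$. Since Equation \ref{eq:reduced} holds with equality,
\[
RD_{crude}-RD_{obs}=\lambda'\big(\alpha Q(v)-\beta Q(w)\big), \quad\text{where } Q(w)=\frac{1}{\tau_w}-K(w).
\]
Now,
\[
K(w)=\frac{K(w)+K(1/w)}{2}=\frac12\int\frac{\tau_w\, fg\,(f+g)}{(f-g)^2+\tau_w^2 fg}.
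\]
Together with $\int(f+g)=2$, this gives
\[
Q(w)=\frac{1}{2\tau_w}\int\frac{(f+g)(f-g)^2}{(f-g)^2+\tau_w^2 fg},
\]
which is non-negative and non-increasing in $\tau_w$. An admissible pair has $1/w \leq v \leq w$, and so $\tau_v \leq \tau_w$. Thus, $Q(v) \geq Q(w) \geq 0$, and the result follows from $\alpha \geq \beta \geq 0$.
\end{proof}

\begin{thebibliography}{12}

\bibitem[Foster(1924)]{Foster1924}
R.~M. Foster.
\newblock A Reactance Theorem.
\newblock \emph{Bell System Technical Journal}, 3(2):259--267, 1924.

\bibitem[Gabriel et~al.(2022)]{Gabriel2022}
E.~E. Gabriel, J.~M. Pe\~na, and A.~Sj\"olander.
\newblock Bias Attenuation Results for Dichotomization of a Continuous Confounder.
\newblock \emph{Journal of Causal Inference}, 10(1):515--526, 2022.

\bibitem[Greenland(1980)]{Greenland1980}
S.~Greenland.
\newblock The Effect of Misclassification in the Presence of Covariates.
\newblock \emph{American Journal of Epidemiology}, 112(4):564--569, 1980.

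\bibitem[Ogburn and VanderWeele(2012)]{OV2012}
E.~L. Ogburn and T.~J. VanderWeele.
\newblock On the Nondifferential Misclassification of a Binary Confounder.
\newblock \emph{Epidemiology}, 23(3):433--439, 2012.

\bibitem[Ogburn and VanderWeele(2013)]{OV2013}
E.~L. Ogburn and T.~J. VanderWeele.
\newblock Bias Attenuation Results for Nondifferentially Mismeasured Ordinal and Coarsened Confounders.
\newblock \emph{Biometrika}, 100(1):241--248, 2013.

\bibitem[Pe\~na(2020)]{Pena2020}
J.~M. Pe\~na.
\newblock On the Monotonicity of a Nondifferentially Mismeasured Binary Confounder.
\newblock \emph{Journal of Causal Inference}, 8:150--163, 2020.

\bibitem[Pe\~na(2021)]{Pena2021}
J.~M. Pe\~na.
\newblock On the Non-Monotonicity of a Non-Differentially Mismeasured Binary Confounder.
\newblock arXiv:2101.08007, 2021.

\bibitem[Pe\~na et~al.(2021)]{Penaetal2021}
J.~M. Pe\~na, S.~Balgi, A.~Sj\"olander, and E.~E. Gabriel.
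\newblock On the Bias of Adjusting for a Non-Differentially Mismeasured Discrete Confounder.
\newblock \emph{Journal of Causal Inference}, 9(1):229--249, 2021.

\bibitem[Pr\'ekopa(1973)]{Prekopa1973}
A.~Pr\'ekopa.
\newblock On Logarithmic Concave Measures and Functions.
\newblock \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem[Sj\"olander et~al.(2022)]{Sjolander2022}
A.~Sj\"olander, J.~M. Pe\~na, and E.~E. Gabriel.
\newblock Bias Results for Nondifferential Mismeasurement of a Binary Confounder.
\newblock \emph{Statistics \& Probability Letters}, 186:109474, 2022.

\bibitem[VanderWeele and Arah(2011)]{VA2011}
T.~J. VanderWeele and O.~A. Arah.
\newblock Bias Formulas for Sensitivity Analysis of Unmeasured Confounding for General Outcomes, Treatments, and Confounders.
\newblock \emph{Epidemiology}, 22(1):42--52, 2011.

\bibitem[Zhang and Lee(2024)]{ZhangLee2024}
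J.~Zhang and J.~Lee.
\newblock A General Condition for Bias Attenuation by a Nondifferentially Mismeasured Confounder.
\newblock arXiv:2409.12928, 2024.

\end{thebibliography}

\end{document}
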